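\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}

\begin{document}

\title{On mean-field \(GI/GI/1\) queues with samples of random size:
exact conditions for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean-field \(GI/GI/1\) queue whose intensities are averages of uniformly bounded Borel kernels over a random number \(D\) of independent copies of the queue. A solution always exists. In the class of kernels bounded away from zero, uniqueness in distribution holds for all kernels and initial laws if and only if
\(\int_0^1(\E\min(1,\sqrt{Du}))^{-2}\,du=\infty\).
Thus the critical moment of \(D\) has order \(1/2\), whereas without the lower bound it has order \(1\). The same test is necessary and sufficient for propagation of chaos throughout this class. When it fails, a suitable arbitrarily weak interaction lets the stationary \(M/M/1\) queue leave its equilibrium at any time, and the system of \(N\) queues has no deterministic limit. Kernels of this class which ignore the elapsed times obey a strictly weaker exact test.

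\noindent
keywords: \(GI/GI/1\); mean-field; weak uniqueness; non-uniqueness; relative entropy; propagation of chaos

\noindent
MSC: 60K25; 60K35; 90B22
\end{abstract}

\section{Introduction}

Veretennikov \cite{V} introduced a mean-field \(GI/GI/1\) queue in which the arrival and service intensities are obtained by integrating bounded kernels against the current law of the queue. He proved existence for continuous kernels, and uniqueness in distribution for Borel kernels bounded away from zero. He also raised the question of how far this lower bound can be relaxed. In that model a queue looks at one other queue at a time. The intensities are then Lipschitz in total variation, and a routine contraction argument makes both continuity and the lower bound unnecessary (cf. \cite{FH} for pure jump processes). The question has a different answer if a queue may inspect a sample of other queues of unbounded random size \(D\), and this is the setting of the present paper. We keep the state space of \cite{V} and bounded Borel kernels. We find exactly how large \(D\) may be before the uniqueness theorem fails, with the lower bound and without it.

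The closest earlier result is due to Mach, Sturm and Swart \cite{MSS}. For pure jump dynamics on a Polish space they prove existence, uniqueness and convergence of finite systems when the sample size has a finite mean. The agents which influence a given agent then form a branching process that does not explode. Interactions of unbounded order between diffusions are treated by Lacker \cite[Section 2.4]{L2}, with the aim of estimating the rate of convergence.

We show that without the lower bound, non-explosion of this branching process is the exact condition for uniqueness. With the lower bound, uniqueness survives far beyond explosion: \(\E\sqrt D<\infty\) is enough. Theorems \ref{thm2} and \ref{thm3} give necessary and sufficient integral tests for an arbitrary law of \(D\). For tails \(\PP(D>z)\asymp z^{-\alpha}(\ln z)^{\beta}\) they read as follows.
\begin{center}
\begin{tabular}{l|l}
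class of bounded kernels & uniqueness in the whole class iff\\ \hline
no lower bound & \(\alpha>1\), or \(\alpha=1,\ \beta\le0\)\\
lower bound & \(\alpha>1/2\), or \(\alpha=1/2,\ \beta\le-1/2\)\\
lower bound, queue lengths only & \(\alpha>1/2\), or \(\alpha=1/2,\ \beta\le0\)
\end{tabular}
\end{center}
The main result is the second line, and its main ingredient is the counterexample. In this example the kernels are continuous, independent of time, and arbitrarily close to the constant rates of a stable \(M/M/1\) queue. The third line shows that dependence on the elapsed times, which is the distinguishing feature of \cite{V}, moves the threshold. For instance, when \(\PP(D>z)\asymp z^{-1/2}\) and the lower bound holds, uniqueness can fail, but only for kernels which use the elapsed times. Theorem \ref{thm4} shows that the second test also decides whether systems of \(N\) queues propagate chaos. In the counterexample the average number of arrivals per queue stays random as \(N\to\infty\). All the tests concern whole classes of kernels; a particular kernel may have a unique solution when its test fails.

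Several ingredients are borrowed. The first test is the classical non-explosion criterion \cite[Chapter V]{Harris}, and it is included for comparison. Proofs of uniqueness by a change of measure are found in \cite{MV,V}, and the version with relative entropy and Pinsker's inequality in \cite{L1}. The convergence proof follows the entropy method of Jabin and Wang \cite{JW}; see \cite{LZ} for jump processes. That a function of \(d\) noisy inputs has sensitivity at most of order \(\sqrt d\), attained by quorum rules, goes back to Moore and Shannon \cite{MS}. Random selection among non-unique solutions by a vanishing noise is known for ordinary differential equations \cite{BB}. The second and third tests, their sharpness, and Theorem \ref{thm4} appear to be new.

The Main section has four subsections, each containing one theorem and its proof. Appendix 1 states the known results that are used. Appendix 2 proves two elementary lemmas.

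\section{Main section}

As in \cite{V}, the state space \({\cal X}\) consists of the points \((0,x)\) and \((k,x,y)\) with an integer \(k\ge1\) and \(x,y\ge0\). Here \(k=k(X)\) is the number of customers, \(x=x(X)\) is the time since the last arrival, and \(y\) is the age of the current service. Between jumps \(x\) and \(y\) increase at unit speed. An arrival sends \((k,x,y)\) to \((k+1,0,y)\) and \((0,x)\) to \((1,0,0)\). A service completion sends \((k,x,y)\) to \((k-1,x,0)\), which means \((0,x)\) if \(k=1\).

Fix a random variable \(D\) with values in \(\{1,2,\ldots\}\) and put \(p_d=\PP(D=d)\).

\medskip
{\bf The assumptions} ((A1) and (A2) are always in force):
\begin{itemize}
\item[(A1)] The kernels \(\lambda_d^\pm(t,X,Y_1,\ldots,Y_d)\), \(d\ge1\), are Borel functions with values in one interval \([0,b]\), and \(\lambda_d^-=0\) when \(k(X)=0\).
\item[(A2)] The intensities of arrival \((+)\) and service \((-)\) are
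\[
\Lambda^\pm[t,X,\mu]=\sum_{d\ge1}p_d\int\lambda_d^\pm(t,X,Y_1,\ldots,Y_d)\,\mu(dY_1)\cdots\mu(dY_d).
\]
\item[(A3)] Every kernel is continuous.
\item[(A4)] For some \(a>0\) and all \(d\), \(\lambda_d^+\ge a\) everywhere and \(\lambda_d^-\ge a\) when \(k(X)\ge1\).
\item[(A5)] The kernels depend on \(X,Y_1,\ldots,Y_d\) only through the queue lengths.
\end{itemize}
For \(D\equiv1\), (A1)--(A4) are the assumptions of \cite{V}. One may picture a queue which at rate \(b\) gets an opportunity to admit a customer, inspects \(D\) other queues, and uses the opportunity with probability \(\lambda_D^+/b\); services are similar.

A {\em solution} is a process \((X_t,\,t\ge0)\) of the form just described whose arrivals and services have intensities \(\Lambda^\pm[t,X_{t-},\mu_t]\), where \(\mu_t\) is the law of \(X_t\). Uniqueness always means uniqueness of the law of the trajectory for a given \(\mu_0\).

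For \(u\ge0\) let
\[
F(u)=\E\min(1,Du),\qquad G(u)=\E\min(1,\sqrt{Du}).
\]
The three tests are
\[
\mbox{(I1)}\ \int_0^1\frac{du}{F(u)}=\infty,\qquad
\mbox{(I2)}\ \int_0^1\frac{du}{G(u)^2}=\infty,\qquad
\mbox{(I3)}\ \int_0^1\frac{du}{\sqrt u\,G(u)}=\infty.
\]
Since \(u\le G(u)^2\le F(u)\) on \([0,1]\), (I1) implies (I2) and (I2) implies (I3). The table in the Introduction follows from the identities
\[
F(u)=u\int_0^{1/u}\PP(D>z)\,dz,\qquad G(u)=\sqrt u\int_0^{1/u}\PP(D>z)\,\frac{dz}{2\sqrt z}.
\]

We write \(\mu(f)=\int f\,d\mu\) and \(\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|\). Relative entropy is denoted by \(H(\mu|\mu')\), and \(\|\cdot\|_q\) is the \(L^q\) norm of a random variable. The positive constants \(c,C\) may change from line to line. By (A1) and (A2),
\begin{equation}\label{basic}
|\Lambda^\pm[t,X,\mu]-\Lambda^\pm[t,X,\mu']|
\le b\sum_dp_d\|\mu^{\otimes d}-\mu'^{\otimes d}\|_{TV}
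\le bF(\|\mu-\mu'\|_{TV}).
\end{equation}

\subsection{Existence}

\begin{theorem}\label{thm1}
Under (A1) and (A2), a solution exists for every law of \(D\) and every \(\mu_0\).
\end{theorem}

{\em Proof of Theorem \ref{thm1}}. It is enough to work on \([0,1]\), since we may then restart from \(\mu_1\). Let \(Q\) be the law of the queue with initial law \(\mu_0\) and intensities \(1\) and \(1(k>0)\). Let \(\nu\) be the number of jumps of the trajectory, and put
\[
{\cal K}=\{f:\ 0\le f\le e^2\max(1,b)^\nu,\ Q(f)=1\}.
\]
Under \(Q\) the variable \(\nu\) has all exponential moments. So \({\cal K}\) is a non-empty bounded closed convex subset of the separable space \(L^2(Q)\), and in the weak topology it is compact and metrizable. For \(f\in{\cal K}\) define the Borel functions
\[
\Lambda_f^\pm(t,X)=\sum_dp_d\int\lambda_d^\pm(t,X,\omega_t^1,\ldots,\omega_t^d)\prod_{i=1}^df(\omega^i)\,Q(d\omega^i).
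\]
Let \(\Psi f\) be the density with respect to \(Q\) of the queue with these intensities. By \eqref{density}, \(\Psi f\in{\cal K}\).

Suppose that \(f_j\to f\) weakly in \({\cal K}\). Then \(f_j^{\otimes d}\to f^{\otimes d}\) weakly in \(L^2(Q^{\otimes d})\), because the sequence is bounded and converges on product functions. Hence \(\Lambda^\pm_{f_j}(t,X)\to\Lambda^\pm_f(t,X)\) for every \((t,X)\). By \eqref{density} and dominated convergence, \(\Psi f_j\to\Psi f\) pointwise and in \(L^2(Q)\). The Schauder--Tychonoff theorem gives a fixed point \(f=\Psi f\), and \(f\,dQ\) is the law of a solution. \hfill\(\square\)

\subsection{Weak uniqueness}

\begin{theorem}\label{thm2}
Assume (A1) and (A2). The solution is unique for every \(\mu_0\) in each of the following cases:
\begin{itemize}
\item[(a)] (I1) holds;
\item[(b)] (A4) and (I2) hold;
\item[(c)] (A4), (A5) and (I3) hold.
\end{itemize}
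\end{theorem}

{\em Proof of Theorem \ref{thm2}}. Let \(P^1,P^2\) be the laws of two solutions with the same initial law. Denote their restrictions to \([0,t]\) by \(P^i_{[0,t]}\) and their marginals by \(\mu^i_t\).

(a) Put \(\psi_t=\|P^1_{[0,t]}-P^2_{[0,t]}\|_{TV}\). Construct both processes from one initial state by thinning the same two Poisson measures. By \eqref{basic}, as long as they coincide they separate at a rate at most \(2bF(\psi_t)\). Thus \(\psi_t\le2b\int_0^tF(\psi_s)\,ds\), and Lemma \ref{osgood} gives \(\psi\equiv0\).

(b) Put \(H_t=H(P^1_{[0,t]}|P^2_{[0,t]})\), which is finite by \eqref{entropy}. Entropy is additive over products and \(H(\mu_t^1|\mu_t^2)\le H_t\). So Pinsker's inequality gives
\[
\|(\mu^1_t)^{\otimes d}-(\mu^2_t)^{\otimes d}\|_{TV}\le\min(1,\sqrt{dH_t}).
\]
By \eqref{basic}, the two intensities of each sign differ by at most \(bG(H_t)\). Now \eqref{entropy} yields
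\[
H_t\le\frac{2b^2}{a}\int_0^tG(H_s)^2\,ds,
\]
and Lemma \ref{osgood} gives \(H\equiv0\).

(c) Under \(P^i\) the queue length is a birth-and-death chain. Denote its rates by \(A^i_t(k,j)\), \(|j-k|=1\), and its marginal laws by \(q^i_t\). The rates lie in \([a,b]\), so \(q_t^i(k)>0\) for all \(k\) and \(t>0\). Put
\[
r_k=\frac{q^1_t(k)-q^2_t(k)}{q^1_t(k)+q^2_t(k)},\qquad
W_t=\sum_k\bigl(q^1_t(k)+q^2_t(k)\bigr)r_k^2,\qquad W_0=0.
\]
The squared Hellinger distance \(\sum_k(\sqrt{q_t^1(k)}-\sqrt{q_t^2(k)})^2\) is at most \(W_t\). This squared distance is subadditive over products and dominates the squared total variation. Therefore, as in (b),
\begin{equation}\label{rates}
|A_t^1(k,j)-A_t^2(k,j)|\le bG(W_t).
\end{equation}

The partial derivatives of the \(k\)-th term of \(W_t\) with respect to \(q^1_t(k)\) and \(q_t^2(k)\) are \(2r_k-r_k^2\) and \(-2r_k-r_k^2\). They are bounded, so \(W\) is Lipschitz and can be differentiated term by term. The forward equations give, for almost every \(t\),
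\begin{align*}
W_t'={}&-\sum_{|j-k|=1}A^1_t(k,j)\bigl(q^1_t(k)+q_t^2(k)\bigr)(r_j-r_k)^2\\
&+\sum_{|j-k|=1}(A_t^1-A_t^2)(k,j)\,q_t^2(k)\,(2r_j+r_j^2-2r_k-r_k^2),
\end{align*}
where the sums are over ordered pairs. Drop the first sum. By \eqref{rates} and the Cauchy--Schwarz inequality,
\[
W_t'\le3bG(W_t)\sum_{|j-k|=1}q^2_t(k)(|r_k|+|r_j|)
\le3bG(W_t)\sqrt{W_t}\,\bigl(2+\sqrt{2J_t}\bigr),
\]
where \(J_t=\sum_{|j-k|=1}(q^2_t(k))^2/q^2_t(j)\). Lemma \ref{fisher} says that \(J_t\le C/t\) for \(t\le1\). Hence
\[
W_t\le C\int_0^ts^{-1/2}\sqrt{W_s}\,G(W_s)\,ds,\qquad t\le1.
\]
By (I3) and Lemma \ref{osgood}, \(W=0\) on \([0,1]\), and then on \([1,2]\), and so on. The two solutions have the same intensities, and so \(P^1=P^2\). \hfill\(\square\)

\medskip
Part (b) extends to heavy-tailed service and interarrival times. Multiply kernels satisfying (A4) by Borel factors \(h^\pm(t,X)\in[0,1]\) which do not depend on \(d\), for example \(h^-=1/(1+y)\). The terms of the exact integrand in \eqref{entropy} are multiplied by the same factors, so the proof is unchanged.

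\subsection{Non-uniqueness}

Let \(\pi\) be the stationary law on \({\cal X}\) of the \(M/M/1\) queue with arrival rate \(1\) and service rate \(2\). Under \(\pi\) the queue is empty with probability \(1/2\), and \(x\) is exponential with mean \(1\). The next theorem shows that none of the three tests can be weakened.

\begin{theorem}\label{thm3}
Fix the law of \(D\) and \(0<\epsilon\le1/2\), and let \(\lambda^-_d=2\cdot1(k(X)>0)\). In each of the following cases there are continuous arrival kernels \(\lambda_d^+(Y_1,\ldots,Y_d)\), independent of \(t\) and \(X\), with a continuum of solutions starting from the indicated law.
\begin{itemize}
\item[(a)] (I1) fails. Here \(0\le\lambda_d^+\le\epsilon\), (A5) holds, and the queue starts at \((0,0)\).
\item[(b)] (I2) fails. Here \(|\lambda_d^+-1|\le\epsilon\), so that (A1)--(A4) hold, and \(\mu_0=\pi\).
\item[(c)] (I3) fails. Here \(|\lambda_d^+-1|\le\epsilon\), (A1)--(A5) hold, and \(\mu_0=\pi\).
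\end{itemize}
In (b) and (c) the stationary \(M/M/1\) queue is a solution, and for every \(s\ge0\) there is a solution which agrees with it in law on \([0,s]\) and on no longer interval.
\end{theorem}

{\em Proof of Theorem \ref{thm3}}. {\bf 1. Reduction to a subsolution.} Put \(\lambda_0=0\) in (a) and \(\lambda_0=1\) in (b) and (c). Consider Borel functions \(g\) with \(|g|\le\epsilon\) and \(\lambda_0+g\ge0\), extended by zero to negative times. Let \(X^g\) be the queue with the indicated initial law, service rate \(2\), and Poisson arrivals of rate \(\lambda_0+g(t)\). Denote its marginals by \(\mu^g_t\). We construct all these queues from one initial state, one Poisson clock for services, and one Poisson measure which is thinned to give the arrivals. Then \(\|\mu^g_t-\mu_t^{\tilde g}\|_{TV}\le\int_0^t|g-\tilde g|\), and
\begin{equation}\label{order}
g\le\tilde g\quad\Longrightarrow\quad k(X^g_t)\le k(X_t^{\tilde g}),\quad x(X^g_t)\ge x(X_t^{\tilde g}).
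\end{equation}
The process \(X^g\) is a solution if \(g=\TT g\), where
\[
\TT g(t)=\sum_dp_d\,(\mu_t^g)^{\otimes d}(\lambda_d^+)-\lambda_0.
\]

In all three examples \(\TT0=0\), \(\TT g\le\epsilon\), and \(\TT\) preserves order because of \eqref{order}. It is then enough to find a function \(g_*\) such that
\begin{equation}\label{sub}
0\le g_*\le\epsilon,\qquad g_*\le\TT g_*,\qquad g_*(t)>0\ \mbox{ for all small }t>0.
\end{equation}
Indeed, the iterates \(\TT^ng_*\) increase to a function \(g\ge g_*\), and \(g=\TT g\) by \eqref{basic}. Up to time \(s\) the queue \(X^{g(\cdot-s)}\) stays empty in (a), and keeps the law \(\pi\) in (b) and (c). So every shift \(g(\cdot-s)\), \(s\ge0\), is also a fixed point. These shifts give the required solutions.

\medskip
{\bf 2. Case (a).} Let \(\lambda_d^+=\epsilon\,1(\max_ik(Y_i)\ge1)\). Take \(g\ge0\) and \(t\le1\), and put \(z=\int_0^tg\) and \(w=\mu^g_t(k\ge1)\). The queue is busy at time \(t\) if there has been an arrival and the service clock has not rung. So \(w\ge e^{-2}(1-e^{-z})\ge cz\), and by the concavity of \(F\),
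\[
\TT g(t)=\epsilon\,\E\bigl(1-(1-w)^D\bigr)\ge\tfrac\epsilon2F(w)\ge c_1F(z)
\]
with some \(c_1\in(0,\epsilon]\). Since (I1) fails, the equation \(z'=c_1F(z)\), \(z(0)=0\), has a solution which is positive for \(t>0\). The function \(g_*=z'1_{[0,1]}\) satisfies \eqref{sub}.

\medskip
{\bf 3. The form of the kernels in (b) and (c).} Let \(\sigma(z)=\max(-4,\min(z,4))\). We shall choose continuous functions \(\phi_d\) on \({\cal X}\), each a non-decreasing function of \(k\) or a non-increasing function of \(x\), such that
\begin{equation}\label{norm}
0\le\phi_d\le1,\qquad d\,\pi(\phi_d^2)\le1.
\end{equation}
The kernels are
\[
\lambda_d^+=1+\frac\epsilon8\bigl(S_d-\pi^{\otimes d}(S_d)\bigr),\qquad
S_d=\sigma\Bigl(\sum_{i=1}^d\bigl(\phi_d(Y_i)-\pi(\phi_d)\bigr)\Bigr).
\]
Clearly \(|\lambda_d^+-1|\le\epsilon\) and \(\TT0=0\). Suppose that \(\kappa g\ge0\) for a sign \(\kappa\in\{1,-1\}\); the negative sign is needed only for Theorem \ref{thm4}. Put
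\[
\Delta_d=d\,|\mu^g_t(\phi_d)-\pi(\phi_d)|.
\]
By \eqref{order} and \eqref{norm}, Lemma \ref{clip} applies to \(\xi=\phi_d(X_t^0)\) and \(\eta=\phi_d(X^g_t)\). It gives
\begin{equation}\label{response}
\kappa\bigl((\mu_t^g)^{\otimes d}(S_d)-\pi^{\otimes d}(S_d)\bigr)\ge\tfrac12\min(1,\Delta_d),\qquad
(\mu^g_t)^{\otimes d}(S_d\ne4\kappa)\le2e^{-\Delta_d/24}.
\end{equation}

\medskip
{\bf 4. Case (c).} Let \(\phi_d=d^{-1/2}1(k\ge1)\). Take \(g\ge0\) and \(t\le1\), and put \(z=\int_0^tg\) and \(w=\mu_t^g(k\ge1)-1/2\). Consider the event that the initial queue is empty, the service clock does not ring before \(t\), and \(X^g\) has an arrival before \(t\) while \(X^0\) has none. Together with \eqref{order}, it shows that \(w\ge\frac12e^{-3}(1-e^{-z})\ge cz\). Since \(\Delta_d=w\sqrt d\) and \(z\mapsto G(z^2)\) is concave, \eqref{response} gives
\[
\TT g(t)\ge\tfrac{\epsilon}{16}G(w^2)\ge c_1G(z^2)
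\]
with some \(c_1\in(0,\epsilon]\). The failure of (I3) means that \(\int_0^1dz/G(z^2)<\infty\), and we conclude as in Step 2.

\medskip
{\bf 5. Case (b).} The idea is to count the sampled queues which have had a very recent arrival. A change of the arrival rate by \(\delta\) during the last \(\tau\) units of time moves this count by about \(\delta\sqrt{d\tau}\) standard deviations. The useful window \(\tau\) changes as the perturbation grows, so \(\phi_d\) will combine many windows.

For \(n\ge0\) put
\[
G_n=G(4^{-n}),\qquad\ell_n=2^nG_n=\E\min(2^n,\sqrt D).
\]
Then \(G_{n+1}\le G_n\le2G_{n+1}\) and \(\ell_n\le\ell_{n+1}\le2\ell_n\). The integral of \(G^{-2}\) over \([4^{-n-1},4^{-n}]\) is at least \(\frac34\ell_n^{-2}\). As (I2) fails, \(\sum\ell_n^{-2}<\infty\). With \(\theta=\epsilon/5120\), define
\[
\delta_n=\theta G_n,\qquad\tau_n=(\theta\ell_n)^{-2},\qquad t_n=\sum_{j\ge n}\tau_j.
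\]
These sequences are non-increasing, \(t_n\to0\), and
\begin{equation}\label{scale}
\tau_n\delta_n^2=4^{-n}.
\end{equation}
Choose \(n_0\) with \(\tau_{n_0}\le1/4\), and then \(n_1>n_0\) with \(\ell_{n_1}\ge4\ell_{n_0}\). The functions
\[
e_j(x)=\tau_j^{-3/2}\int_{\tau_j}^{2\tau_j}1(x\le v)\,dv
\]
are continuous and non-increasing, with \(\pi(e_j^2)\le2\) and \(0\le e_j\le\tau_j^{-1/2}\le2^j\). Let \(\phi_d=0\) for \(d<4^{n_0}\), and
\[
\phi_d=\frac1{5\sqrt d}\sum_{j=n_0}^m2^{(j-m)/2}e_j\qquad\mbox{for }4^m\le d<4^{m+1},\quad m\ge n_0.
\]
Since \(\sqrt2\sum_{i\ge0}2^{-i/2}<5\), the triangle inequality gives \eqref{norm}.

\begin{lemma}\label{amplify}
Let \(n\ge n_1\). Suppose that \(\kappa g\ge0\), and that \(|g|\ge\delta_n\) on \((t-\tau_n,t)\). Then
\begin{equation}\label{large}
\Delta_d\ge\tfrac1{10}(d4^{-n})^{1/4}\quad\mbox{for }d\ge4^n,
\end{equation}
and, if \(L\ge4^n\) is an integer or \(L=\infty\),
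\begin{equation}\label{gain}
\tfrac\epsilon{16}\,\E\min(1,\Delta_{D\wedge L})\ge4\delta_n.
\end{equation}
\end{lemma}

{\em Proof}. For every \(v\ge0\) we have \(\mu_t^g(x>v)=\exp(-v-\int_{t-v}^tg)\). Hence
\[
\mu^g_t(e_j)-\pi(e_j)=\tau_j^{-3/2}\int_{\tau_j}^{2\tau_j}e^{-v}\Bigl(1-\exp\Bigl(-\int_{t-v}^tg\Bigr)\Bigr)dv.
\]
After multiplication by \(\kappa\), all these differences are non-negative. If \(n_0\le j\le n\), then \(\tau_n\le v\le1/2\) in the integral. So \(|\int_{t-v}^tg|\ge\tau_n\delta_n\), where \(\tau_n\delta_n\le1/4\). The absolute value of the integrand is therefore at least \(e^{-1/2}(1-e^{-\tau_n\delta_n})\ge\tau_n\delta_n/2\). By \eqref{scale},
\[
|\mu^g_t(e_j)-\pi(e_j)|\ge\tfrac12\tau_j^{-1/2}\tau_n\delta_n=\tfrac12\,2^{-n}\ell_j/\ell_n.
\]
Let \(4^m\le d<4^{m+1}\) with \(m\ge n_0\), and keep only the term \(j=\min(m,n)\) of \(\phi_d\). For \(m\ge n\) we get \(\Delta_d\ge\frac1{10}\sqrt d\,2^{-(m+n)/2}\), which implies \eqref{large}. For \(m<n\) we get \(\Delta_d\ge\frac1{10}\sqrt d\,2^{-n}\ell_m/\ell_n\).

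Let \(r\) be the least index such that \(r\ge n_0\) and \(\ell_r\ge\ell_n/4\). Then \(\ell_r\le\ell_n/2\). This follows from the choice of \(n_1\) if \(r=n_0\), and from \(\ell_r\le2\ell_{r-1}\) otherwise. In particular \(r<n\). The two bounds on \(\Delta_d\) give, for all \(d\),
\[
\min(1,\Delta_d)\ge\tfrac1{40}\,2^{-n}\min(2^n,\sqrt d)\,1(d\ge4^r).
\]
The right-hand side takes the same value at \(d=D\) and at \(d=D\wedge L\). Since \(\E(\sqrt D;\,D<4^r)\le\ell_r\le\ell_n/2\), its expectation is at least \(G_n/80\). Finally, \(\epsilon G_n/1280=4\delta_n\). \hfill\(\square\)

\medskip
Define \(g_*=\delta_n\) on \((t_{n+1},t_n]\) for \(n\ge n_1\), and \(g_*=0\) elsewhere. This function is positive and non-decreasing on \((0,t_{n_1}]\). If \(t\in(t_{n+1},t_n]\) with \(n\ge n_1\), then \(t-\tau_{n+1}>t_{n+2}\), so \(g_*\ge\delta_{n+1}\) on \((t-\tau_{n+1},t)\). By \eqref{response} and Lemma \ref{amplify} with the index \(n+1\),
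\[
\TT g_*(t)\ge\tfrac\epsilon{16}\,\E\min(1,\Delta_D)\ge4\delta_{n+1}\ge2\delta_n\ge g_*(t).
\]
At all other times \(\TT g_*\ge0=g_*\). So \eqref{sub} holds, and Theorem \ref{thm3} is proved. \hfill\(\square\)

\medskip
If dependence on time is allowed, the initial law plays no role in (b). Multiply \(\lambda_d^+-1\) by a continuous function of \(t\) with values in \([0,1]\), equal to \(0\) on \([0,1]\) and to \(1\) on \([2,\infty)\). The functions \(\phi_d\) vanish for \(x\ge1/2\), and for \(t\ge1\) the law of \(\min(x(X^g_t),1/2)\) does not depend on \(\mu_0\). Hence the shifts \(g(\cdot-s)\), \(s\ge2\), give a continuum of solutions for every \(\mu_0\).

\subsection{Finite systems}

Consider \(N\ge2\) queues \(X^1,\ldots,X^N\) with independent initial states of law \(\mu_0\). Each queue samples \(D\wedge(N-1)\) of the others without replacement. More precisely, let \(U^\pm_{i,d}\) be the average of \(\lambda_d^\pm(t,X^i,X^{j_1},\ldots,X^{j_d})\) over all ordered tuples of distinct indices \(j_1,\ldots,j_d\) different from \(i\). The intensities of queue \(i\) are
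\[
\Lambda^\pm_{N,i}=\sum_{d=1}^{N-1}\PP\bigl(D\wedge(N-1)=d\bigr)\,U^\pm_{i,d}.
\]
Denote the law of this system by \(P^N\).

\begin{theorem}\label{thm4}
(a) Assume (A1), (A2), (A4) and (I2). Let \(P\) be the law of the unique solution, and put \(H^N_t=H(P^N_{[0,t]}|P^{\otimes N}_{[0,t]})\). Then
\begin{equation}\label{chaos}
\int_{1/N}^{(1+H^N_t)/N}\frac{du}{G(u)^2}\le\frac{8b^2t}{a}.
\end{equation}
Consequently, for fixed \(j\) and \(t\), the law of \(j\) queues on \([0,t]\) converges to \(P_{[0,t]}^{\otimes j}\) in total variation. If \(\E\sqrt D<\infty\), then \(\sup_NH_t^N<\infty\).

(b) Suppose that (I2) fails, and take the kernels and the initial law constructed for Theorem \ref{thm3}(b). There are \(T,\gamma,c>0\) such that the average number \(\bar A_N\) of arrivals per queue during \([0,T]\) satisfies, for all large \(N\),
\[
P^N(\bar A_N\ge T+\gamma)\ge c,\qquad P^N(\bar A_N\le T-\gamma)\ge c.
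\]
In particular, two given queues are not asymptotically independent along any subsequence.
\end{theorem}

{\em Proof of Theorem \ref{thm4}}. (a) Put \(u_t=(1+H_t^N)/N\). Fix \(t\), \(i\) and a sign, and for \(d<N\) let
\[
V_d=U^\pm_{i,d}-\mu_t^{\otimes d}\bigl(\lambda_d^\pm(t,X^i_t,\cdot)\bigr).
\]
Under \(P^{\otimes N}\), Lemma \ref{hoeffding} applies conditionally on \(X^i_t\). Integrating its tail bound shows that \(\exp(NV_d^2/(2db^2))\) has expectation at most \(3\). By \eqref{DV}, under \(P^N\),
\[
\E V_d^2\le\frac{2db^2}{N}(H^N_t+\ln3)\le4b^2d\,u_t.
\]
Also \(|V_d|\le b\), so \(\|V_d\|_2\le2b\min(1,\sqrt{d\,u_t})\). Since \(d\,u_t\ge1\) for \(d\ge N\), Minkowski's inequality gives
\[
\bigl\|\Lambda^\pm_{N,i}-\Lambda^\pm[t,X^i_t,\mu_t]\bigr\|_2\le\sum_{d<N}p_d\|V_d\|_2+b\,\PP(D\ge N)\le2bG(u_t).
\]
By \eqref{entropy}, \(u_t\le1/N+(8b^2/a)\int_0^tG(u_s)^2\,ds\), and Lemma \ref{osgood} gives \eqref{chaos}.

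Now (I2) implies that \(H^N_t/N\to0\). By exchangeability and superadditivity, the relative entropy of \(j\) queues is at most \(H^N_t/\lfloor N/j\rfloor\). Pinsker's inequality gives the convergence. The last claim follows from \eqref{chaos} and \(G(u)^2\le u(\E\sqrt D)^2\).

\medskip
(b) We force the system to move away from equilibrium in either direction, and show that the entropy cost of doing so is bounded in \(N\). All constants below are independent of \(N\) and \(n\).

{\bf 1. The forced system.} Use the notation of Step 5 of the previous proof. Put \(T=t_{n_1}/2\), \(\gamma=\frac12\int_0^Tg_*\) and \(M=\lfloor\log_4N\rfloor\). Take \(N\) so large that \(t_{M+1}\le T\). Fix \(\kappa\in\{1,-1\}\) and let
\[
g_N(t)=\kappa\,g_*(t+t_{M+1}),\qquad0<t\le T.
\]
Note that \(|g_N|\ge g_*\) on \((0,T]\).

The {\em reference system} consists of \(N\) independent copies of \(X^{g_N}\). In the {\em forced system}, queue \(i\) has service rate \(2\) and arrival intensity \(\max(\Lambda^+_{N,i},1+g_N)\) if \(\kappa=1\), or \(\min(\Lambda^+_{N,i},1+g_N)\) if \(\kappa=-1\). Denote its law on \([0,T]\) by \(\tilde P\). Construct the two systems from the same initial states by thinning the same Poisson measures. For \(\kappa=1\) every arrival of the reference system occurs in the forced one. For \(\kappa=-1\) the converse holds.

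The function \(\Lambda_{N,i}^+\) depends only on the ages \(x(X^j)\) and is non-increasing in each of them. Therefore \(\kappa(\Lambda^+_{N,i}-1)\) is at least as large in the forced system as in the reference system. Let \(B_t\) be the value of \(\kappa(\Lambda_{N,1}^+-1)\) at time \(t\) in the reference system. All arrival intensities are at least \(1/2\), so \eqref{entropy} and symmetry give
\begin{equation}\label{cost}
H(\tilde P|P^N_{[0,T]})\le2N\int_0^T\E\bigl(|g_N(t)|-B_t\bigr)_+^2\,dt.
\end{equation}
The right-hand side involves independent queues only.

\medskip
{\bf 2. The cost at a fixed time.} Let \(t\in(0,T]\). Then \(t+t_{M+1}\in(t_{n+1},t_n]\) for some \(n\) with \(n_1\le n\le M\), and \(|g_N(t)|=\delta_n\). Put \(R=4^{M-n}\), so that \(R\le N4^{-n}<4R\). We claim that
\begin{equation}\label{deficit}
\E(\delta_n-B_t)_+^2\le C\delta_n^2R^{-2}.
\end{equation}
Let \(U_d\) be the average of \(S_d\) over all samples of size \(d\) from the reference queues \(2,\ldots,N\). Then
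\[
B_t=\frac{\kappa\epsilon}{8}\sum_{d<N}\PP\bigl(D\wedge(N-1)=d\bigr)\bigl(U_d-\pi^{\otimes d}(S_d)\bigr).
\]
By \eqref{response}, \(\E B_t\ge0\). If \(n\le M-2\), Lemma \ref{amplify} applies to \(g_N\) with the index \(n+1\) and \(L=N-1\). In that case \(\E B_t\ge4\delta_{n+1}\ge2\delta_n\).

Next we show that, for all \(d<N\),
\begin{equation}\label{fluct}
\|U_d-\E U_d\|_8\le CR^{-1/4}\min(1,\sqrt{d4^{-n}}).
\end{equation}
Lemma \ref{hoeffding} bounds the left-hand side by \(C\sqrt{d/N}\le C\sqrt{d4^{-n}/R}\). This proves \eqref{fluct} when \(d\le4^n\sqrt R\). Now let \(d>4^n\sqrt R\). If \(n\ge M-1\), then \(R\le4\), and \eqref{fluct} follows from \(|U_d|\le4\). If \(n\le M-2\), then \(d>4^{n+1}\), and \eqref{large} with the index \(n+1\) gives \(\Delta_d\ge cR^{1/8}\). By Minkowski's inequality and the second bound in \eqref{response},
\[
\|U_d-\E U_d\|_8\le2\|U_d-4\kappa\|_8\le2\|S_d-4\kappa\|_8\le C\exp(-cR^{1/8})\le CR^{-1/4}.
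\]
This proves \eqref{fluct}. Summing over \(d\), we obtain
\[
\|B_t-\E B_t\|_8\le CR^{-1/4}G_n\le CR^{-1/4}\delta_n.
\]

If \(n\le M-2\), then \(|B_t-\E B_t|\ge\max(\delta_n,\delta_n-B_t)\) on the event \(\{B_t<\delta_n\}\). Hence \((\delta_n-B_t)_+^2\le\delta_n^{-6}|B_t-\E B_t|^8\), which gives \eqref{deficit}. If \(n\ge M-1\), then \(R\le4\) and \((\delta_n-B_t)_+\le\delta_n+|B_t-\E B_t|\), which gives \eqref{deficit} as well.

\medskip
{\bf 3. Conclusion.} Each value of \(n\) occupies a time interval of length at most \(\tau_n\). By \eqref{cost}, \eqref{deficit} and \eqref{scale},
\[
H(\tilde P|P^N_{[0,T]})\le C\sum_{n\le M}N4^{-n}\,4^{-2(M-n)}\le C\sum_{n\le M}4^{-(M-n)}\le C.
\]
In the reference system \(N\bar A_N\) is Poisson with mean \(N(T+\int_0^Tg_N)\), and \(\kappa\int_0^Tg_N\ge2\gamma\). By the coupling, the event \(E=\{\kappa(\bar A_N-T)\ge\gamma\}\) has \(\tilde P(E)\ge1/2\) for large \(N\). Apply \eqref{DV} to the function \(1_E\ln(1/P^N(E))\). This gives \(\frac12\ln(1/P^N(E))\le C+\ln2\), that is, \(P^N(E)\ge c\), for either sign \(\kappa\).

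It follows that \({\rm Var}\,\bar A_N\ge c\gamma^2\). The number of arrivals to one queue is dominated by a Poisson variable with mean \(2T\). So the covariance of the arrival counts of two given queues stays bounded away from zero, while their products are uniformly integrable. This excludes asymptotic independence. \hfill\(\square\)

\section*{Appendix 1}

This appendix lists the known results used above.

\begin{lemma}[change of measure; \cite{Jacod}, {\cite[Chapter VI]{Bremaud}}]
Consider a random initial state and finitely many counting processes without common jumps. The initial law and bounded predictable intensities, given as functionals of the trajectory, determine the law. Let \(P^\alpha\) and \(P^\beta\) be two such laws on \([0,T]\), with the same initial law and with intensities \(\alpha^j\le C\beta^j\). If the jumps occur at times \(s_i\) and have types \(j_i\), then
\begin{equation}\label{density}
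\frac{dP^\alpha}{dP^\beta}=\prod_i\frac{\alpha^{j_i}_{s_i}}{\beta^{j_i}_{s_i}}\,\exp\Bigl(\int_0^T\sum_j(\beta^j_s-\alpha^j_s)\,ds\Bigr).
\end{equation}
\end{lemma}
Suppose that \(\alpha^j_s\) and \(\beta^j_s\) always either both vanish or both lie in \([a,b]\). Taking the expectation of the logarithm in \eqref{density} and using \(\ln z\le z-1\), we get
\begin{equation}\label{entropy}
H(P^\alpha|P^\beta)=\E^\alpha\!\int_0^T\!\sum_j\Bigl(\alpha_s^j\ln\frac{\alpha_s^j}{\beta_s^j}-\alpha_s^j+\beta_s^j\Bigr)ds
\le\frac1a\,\E^\alpha\!\int_0^T\!\sum_j(\alpha_s^j-\beta_s^j)^2ds.
\end{equation}

We also use the following properties of relative entropy \cite[Chapter 4]{BLM}. It does not increase under measurable maps. It is superadditive over blocks of coordinates when the second measure is a product. It satisfies Pinsker's inequality \(2\|\mu-\mu'\|_{TV}^2\le H(\mu|\mu')\) and, for bounded \(f\),
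\begin{equation}\label{DV}
\mu(f)\le H(\mu|\mu')+\ln\mu'(e^f).
\end{equation}

\begin{lemma}[Hoeffding {\cite[Section 5]{Hoeffding}}]\label{hoeffding}
Let \(Y_1,\ldots,Y_{N-1}\) be i.i.d., let \(d<N\), and let a measurable function \(f\) take values in an interval of length \(b\). Let \(U\) be the average of \(f(Y_{j_1},\ldots,Y_{j_d})\) over all ordered tuples of distinct indices. Then for \(z>0\),
\[
\PP(|U-\E U|\ge z)\le2\exp\bigl(-2\lfloor(N-1)/d\rfloor z^2/b^2\bigr)\le2\exp\bigl(-Nz^2/(db^2)\bigr).
\]
\end{lemma}

\begin{lemma}[Osgood, Bihari \cite{Bihari}]\label{osgood}
Let \(\omega\ge0\) be continuous and non-decreasing on \([0,\infty)\), and positive on \((0,\infty)\). On \([0,T]\), let \(h\ge0\) be integrable and let \(w\ge0\) be bounded and measurable. If \(w_*>0\) and \(w(t)\le w_*+\int_0^th(s)\omega(w(s))\,ds\) for all \(t\), then
\[
\int_{w_*}^{w(t)}\frac{du}{\omega(u)}\le\int_0^th(s)\,ds.
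\]
If the hypothesis holds with \(w_*=0\) and \(\int_0^1du/\omega(u)=\infty\), then \(w\equiv0\).
\end{lemma}

\section*{Appendix 2}

\begin{lemma}\label{fisher}
Let \(q_t\) be the marginal laws of a birth-and-death chain \((k_t)\) on \(\{0,1,\ldots\}\) with an arbitrary initial law and with measurable time-dependent rates in \([a,b]\), \(a>0\). Then
\[
\sum_{|j-k|=1}\frac{q_t(k)^2}{q_t(j)}\le\frac{C(a,b)}t,\qquad0<t\le1.
\]
\end{lemma}

{\em Proof}. For \(|j-k|=1\) the forward equation gives \(q_t(j)\ge ae^{-2b}\int_{t/2}^tq_s(k)\,ds\). By Jensen's inequality, the sum in the statement is at most
\[
\frac{8e^{2b}}{at^2}\int_{t/2}^t\sum_k\frac{q_t(k)^2}{q_s(k)}\,ds.
\]
Fix \(s\in[t/2,t]\). The accelerated chain \((k_{vt/s},\,0\le v\le s)\) has rates in \([a,2b]\) and terminal law \(q_t\). By \eqref{density}, its density \(\rho\) with respect to the law of \((k_v,\,0\le v\le s)\) is at most \(e^{2b}(2b/a)^\nu\). Here the number of jumps \(\nu\) is dominated by a Poisson variable with mean \(2b\). Since \(q_t(k)/q_s(k)=\E(\rho\,|\,k_s=k)\), we get \(\sum_kq_t(k)^2/q_s(k)\le\E\rho^2\le C(a,b)\). \hfill\(\square\)

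\begin{lemma}\label{clip}
Let \((\xi_i,\eta_i)\), \(1\le i\le d\), be independent copies of a pair \((\xi,\eta)\) with values in \([0,1]^2\). Suppose that \(d\,\E\xi^2\le1\), and that \(\kappa(\eta-\xi)\ge0\) for a fixed sign \(\kappa\). Put
\[
\Delta=d\,\E|\eta-\xi|,\qquad Z=\sum_i(\xi_i-\E\xi),\qquad Z'=\sum_i(\eta_i-\E\xi).
\]
Then, with \(\sigma(z)=\max(-4,\min(z,4))\),
\[
\kappa\,\E\bigl(\sigma(Z')-\sigma(Z)\bigr)\ge\tfrac12\min(1,\Delta),\qquad\PP(\sigma(Z')\ne4\kappa)\le2e^{-\Delta/24}.
\]
\end{lemma}

{\em Proof}. Since \(|\eta^2-\xi^2|\le2|\eta-\xi|\), we have \(d\,\E\eta^2\le1+2\Delta\).

For the first inequality we may assume that \(\Delta\le1\). Otherwise replace \(\eta\) by \(\xi+(\eta-\xi)/\Delta\), which does not increase the left-hand side. Change \(\xi_i\) into \(\eta_i\) one index at a time. At step \(i\), the sum \(\Sigma\) of the other \(d-1\) terms is independent of \((\xi_i,\eta_i)\). It satisfies \(|\E\Sigma|\le1\) and \({\rm Var}\,\Sigma\le3\), so \(\PP(|\Sigma|\le3)\ge5/9\). On the event \(\{|\Sigma|\le3\}\) the argument of \(\sigma\) stays in \([-4,4]\), and \(\kappa\sigma\) increases by \(|\eta_i-\xi_i|\). Off this event \(\kappa\sigma\) does not decrease. Summing over \(i\) gives the lower bound \(5\Delta/9\).

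The second inequality is trivial for \(\Delta<8\). Let \(\Delta\ge8\). We have \(\kappa\E Z'=\Delta\) and \({\rm Var}\,Z'\le1+2\Delta\), and the centred summands are bounded by \(1\). Bernstein's inequality \cite[Chapter 2]{BLM} gives
\[
\PP(\kappa Z'<4)\le\PP\bigl(\kappa(Z'-\E Z')\le-\Delta/2\bigr)
\le\exp\Bigl(-\frac{\Delta^2/4}{2(1+2\Delta+\Delta/6)}\Bigr)\le e^{-\Delta/24}.
\]
\hfill\(\square\)

\end{document}
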